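\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Del}{\mathcal{D}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\CORD}{\mathcal{C}_N^{\mathrm{ORD}}(d)}

\begin{document}

\title{Block Capacity of the Deletion Channel to Within\\
$o(1)$ Bits per Strand When Deletions Are Rare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deletion channel used on strands of length $N$ with known boundaries is governed by its block
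capacity $C_N(d)$, a maximum over exponentially many input probabilities.
The boundaries are worth $C_N(d)-NC(d)$ per strand, where $C(d)$ is the capacity of the unsegmented
channel.
Fertonani and Duman bounded this gain by the entropy of the number of deletions.
We prove that their bound is asymptotically exact when deletions are rare.
Let $d\le1/2$, let $h$ be the binary entropy function, and suppose that $\eta=h(d)\log(N/d)$ is below
an absolute constant.
Then, over every finite alphabet,
\[
C_N(d)=NC(d)+\HH\bigl(\Bin(N,d)\bigr)-O(\eta).
\]
The error is per strand, not per symbol.
It vanishes when $d=o(1/(\log N\log\log N))$, which allows $N^{1-o(1)}$ deletions in a strand.
In the same range and with the same error, an explicit input attains $C_N(d)$, and for a fixed
alphabet $C_N(d)$ can be computed with a number of arithmetic operations polynomial in $N/d$.
The input is obtained by passing a Markov chain through a deletion channel with a negative deletion
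probability.
In contrast, binary inputs that depend only on the number of runs lose $\Omega(Nd^2)-O(\log N)$ in
this range.
The limit $N\to\infty$ at fixed $d$ is not covered.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{D}{NA} storage systems and racetrack memories keep data in separate strands of a
prescribed length~\cite{Heckel,Chee}.
Symbols can be lost within a strand, but the reader can still tell one strand from the next.
If each of the $N$ symbols of a strand is deleted independently with probability $d$, then coding
across many strands achieves the \emph{block capacity}
\begin{equation}
\label{eq:CN}
C_N(d)=\max_{p}\I(X^N;Y)\quad\text{per strand},
\end{equation}
where $p$ is the law of the strand $X^N$ and $Y$ is the string of survivors.
Without boundaries, the limit is $C(d)=\lim_NC_N(d)/N$ per symbol~\cite{Dobrushin}.
Fertonani and Duman~\cite{FD} showed that
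\begin{equation}
\label{eq:sandwich}
0\ \le\ C_N(d)-NC(d)\ \le\ \Lambda_N:=\HH\bigl(\Bin(N,d)\bigr).
\end{equation}
The middle term is the value of the boundaries.
The right-hand side, the \emph{length penalty}, is about $\frac12\log(2\pi eNd(1-d))$ when $Nd(1-d)$
is large.

Khodaiemehr and Feng~\cite{KF} recently studied~\eqref{eq:CN} as an operational quantity in its own
right.
They proved that the binary maximizer is unique and has full support for $d<1$, optimized inputs that
depend only on the number of runs, and showed by simulation that boundaries give a positive gain for
strands of $100$--$200$ bits.
Their work raises three questions.
How much are the boundaries worth, or equivalently, can the length penalty be reduced?
Which input attains $C_N(d)$ on a long strand?
Can $C_N(d)$ be found without exponential effort?

Existing methods do not resolve these questions for long strands, because the gain
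in~\eqref{eq:sandwich} is at most logarithmic in $N$ and any error per symbol is multiplied by $N$.
Blahut--Arimoto computations~\cite{FD,PR} take time exponential in $N$.
The certified bounds of Papailiopoulos~\cite{Papa} locate the binary $C(d)$ to within $0.0095$ bits
per symbol.
Finite-block bounds based on the uniform input are given in~\cite{TNB}.
For small $d$, the leading correction to the capacity was found in~\cite{KMS}, and Kanoria and
Montanari~\cite{KM} determined the binary $C(d)$, and an input attaining it, up to $O(d^{3-\delta})$
for every $\delta>0$.
Even this error exceeds the whole length penalty once $N$ is much larger than $d^{-3}$.

This paper answers the three questions for $0<d\le1/2$ under the condition
\begin{equation}
\label{eq:regime}
\eta:=h(d)\log(N/d)\le c,
\end{equation}
where $h$ is the binary entropy function and $c$ is an absolute constant.
The condition admits all lengths up to $d\,e^{c/h(d)}$, which is almost exponential in $1/d$.
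Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}
\label{eq:main}
0\ \le\ NC(d)+\Lambda_N-C_N(d)\ \le\ K\eta
\end{equation}
with an absolute constant $K$, together with an input and an algorithm that have the same accuracy.
Table~\ref{tab:contrib} lists the results.
We do not determine the gain for fixed $d$ and $N\to\infty$.

\begin{table}[t]
\caption{Summary of contributions. All entries assume~\eqref{eq:regime}.}
\label{tab:contrib}
\centering
\begin{tabular}{@{}lp{0.6\textwidth}l@{}}
\toprule
Topic & Result & Where\\
\midrule
Value of boundaries & The gain equals the length penalty up to $O(\eta)$ per strand &
Thm.~\ref{thm:main}(a), Cor.~\ref{cor:asym}\\
Input & An explicit matrix-product input is within $O(\eta)$ of $C_N(d)$ & Thm.~\ref{thm:main}(b)\\
Optimal output & Within divergence $O(\eta)$ of a Markov chain stopped at an independent binomial
time & Thm.~\ref{thm:main}(c)\\
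Computation & $C_N(d)$ up to $O(\eta)$ in $(N/d)^{O(1)}$ operations, for a fixed alphabet &
Thm.~\ref{thm:main}(d)\\
Run-count inputs & In the binary case, at most $O(\log N)$ above $N$ times the best first-order
Markov rate & Prop.~\ref{prop:ord}\\
\bottomrule
\end{tabular}
\end{table}

The plan goes back to Muroga~\cite{Muroga}: solve the optimality equalities for the output law, and
then invert the channel and check that the result is nonnegative.
Cheraghchi~\cite{Cher} studied such equalities for auxiliary run-length channels to obtain upper
bounds.
Here both steps are carried out for the deletion channel itself, up to exponentially small terms.
The key estimate, Lemma~\ref{lem:zero}, controls a weakly dependent Markov chain after deletion with a
\emph{complex} probability.
At a negative value, it shows that the inverted law is positive.
On a circle, it shows that the content of the output says almost nothing about the number of
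deletions, so that the whole length penalty is gained.

Several tools are borrowed.
We split the conditional entropy as in~\cite{KM}, condition on a synchronization state as
in~\cite{ISW}, and exchange parts of two posterior samples as in disagreement arguments for Gibbs
measures~\cite{vdB}.
The transfer operator and its invariant cone are classical~\cite{Bowen}.
Undoing deletions by a change of variable in a generating function is familiar from trace
reconstruction~\cite{DOS,NP}, and local limit estimates from zero-free regions appear
in~\cite{LPRS}.

Section~\ref{sec:local} shows that the conditional entropy is nearly local.
Section~\ref{sec:output} constructs the output law and proves the converse, and
Section~\ref{sec:input} constructs the input.
The main theorem and its consequences are in Section~\ref{sec:main}.
Sections~\ref{sec:disc} and~\ref{sec:concl} give the limitations and a summary.

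\section{Block Channel and Locality of the Conditional Entropy}
\label{sec:local}

The alphabet $\A$ has $q\ge2$ symbols, $\A^*$ is the set of finite strings, and $\varnothing$ is the
empty string.
Logarithms are natural unless bits are mentioned.
We write $\I(p)$ for the mutual information of an input law $p$ on $\A^N$, and we abbreviate
$h=h(d)$ and $\kappa=d/(1-d)$.
Table~\ref{tab:notation} collects the other recurring symbols.

The proof of~\eqref{eq:sandwich} does not depend on $q$.
Revealing a boundary shows that $C_N(d)$ is subadditive in $N$, which gives the lower bound.
Sending $n$ independent optimal strands and hiding their output lengths loses at most $n\Lambda_N$,
which gives the upper bound.

Our constructions use an integer window length $R$.
From here through Theorem~\ref{thm:allN} we assume
\begin{equation}
\label{eq:standing}
0<d\le\tfrac12,\qquad R\ge2,\qquad \eps:=Rh\le\eps_0,
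\end{equation}
where $\eps_0$ is a sufficiently small absolute constant.
Since $d\le h$, we have $R\kappa\le2Rd\le2\eps$.
No relation between $N$ and $R$ is assumed.
The letter $K$ denotes absolute constants, which may change from line to line and do not depend on
$q$, $d$, $N$, $R$, or $\eps_0$.

\begin{table}[t]
\caption{Main notation.}
\label{tab:notation}
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\nu_k$, $\Lambda_N$ & $\binom Nkd^k(1-d)^{N-k}$; entropy of this law\\
$g(x)$, $\phi(x)$ & Entropy of the deletion pattern, and of its last entry, given the output of $x$\\
$b(u)$ & Largest error made by computing $\phi$ from the window $u$\\
$\St$, $\tr s$ & Strings of length at most $2R$; the last $\min\{2R,|s|\}$ symbols of $s$\\
$\psi_a$, $\Psi$ & Output weights; their sum along a string\\
$G$, $G_N$ & Markov chain built from $\psi_a$; the chain stopped at a binomial time\\
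$\Gamma$ & Approximation of $C(d)$, see~\eqref{eq:Gamma}\\
$P_N$, $Q_N$ & Inverse input; its output law\\
\bottomrule
\end{tabular}
\end{table}

Fix an input $x$ of length $n\ge1$.
Let $Z\in\{0,1\}^n$ be the deletion pattern, with $Z_i=1$ if position $i$ is deleted, and let $Y$ be
the output.
Define
\[
g(x)=\HH(Z\mid Y),\qquad \phi(x)=\HH(Z_n\mid Y)\in[0,h].
\]
Because $Y$ is a function of $Z$, its entropy is $nh-g(x)$.
Every input law on $\A^N$ therefore satisfies
\begin{equation}
\label{eq:I}
\I(p)=\HH(Y)-Nh+\E\,g(X^N).
\end{equation}
Given $Z_n$, the outputs of $x$ and of $x_1^{n-1}$ determine each other, and $Z_n$ is independent of
$Z_1^{n-1}$.
Hence $\HH(Z_1^{n-1}\mid Z_n,Y)=g(x_1^{n-1})$, with $g(\varnothing)=0$, and the chain rule gives
\begin{equation}
\label{eq:chain}
g(x)=\sum_{i=1}^n\phi(x_1^i).
\end{equation}
For most strings, each summand is almost determined by the last $R$ symbols.

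\begin{lemma}[Locality]
\label{lem:local}
For $u\in\A^R$ and $x\in\A^*$, we have $\phi(xu)\ge\phi(u)$.
The function $b(u)=\sup_x\{\phi(xu)-\phi(u)\}$ satisfies $0\le b\le h$ and
\begin{equation}
\label{eq:bbar}
\bar b:=q^{-R}\sum_{u\in\A^R}b(u)\le4e^{-R/4}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let the input be $xu$, of length $n$, and let $M_j$ be the number of deletions among its last $j$
positions.
The pair $(Y,M_R)$ is equivalent to the pair of outputs of $x$ and of $u$, and the deletions in $x$
are independent of those in $u$.
Thus $\phi(u)=\HH(Z_n\mid Y,M_R)\le\phi(xu)$, and $0\le b\le h$ follows.

Given $Y$, the pattern $Z$ is uniform on the patterns that produce $Y$.
Let $Z'$ be a conditionally independent copy, with counts $M'_j$.
Say that $Z$ and $Z'$ \emph{meet} if $M_j=M'_j$ for some $1\le j\le R$, and let $\beta$ be the
probability that they do not.
If they meet, take the least such $j$ and exchange their last $j$ entries; otherwise leave them
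unchanged.
Call the result $(\tilde Z,\tilde Z')$.
The two exchanged pieces produce suffixes of $Y$ of equal length, so both new patterns produce $Y$.
The least meeting index is unchanged, so the map is an involution.
It therefore preserves the conditional law of the pair.
Moreover, $\tilde M_R=M_R$ always, and $\tilde Z_n=Z'_n$ if the patterns meet.
Consequently,
\begin{equation}
\label{eq:swap}
\phi(xu)-\phi(u)=\HH(Z'_n\mid Y,M_R)-\HH(\tilde Z_n\mid Y,M_R)
\le\HH(Z'_n\mid\tilde Z_n)\le2\sqrt\beta,
\end{equation}
by Fano's inequality and $h(t)\le2\sqrt t$.

Put $r=\lceil19R/20\rceil$.
Call $u$ \emph{ambiguous} if there are two patterns on $u$ that do not meet, have at most $R/20$
deletions each, and whose last $r$ survivors spell the same word.
If $u$ is not ambiguous, then $Z$ and $Z'$ can fail to meet only if one of them has more than $R/20$
deletions in $u$.
Each of them is marginally i.i.d., and $\Pr\{\Bin(R,d)\ge k\}\le(Rd)^k$.
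Taking $\eps_0\le e^{-10}$ gives $\beta\le2e^{-R/2}$, so $b(u)\le3e^{-R/4}$ by~\eqref{eq:swap}.

It remains to count the ambiguous words.
Fix two patterns that do not meet and have at most $R/20$ deletions each.
The difference $M_j-M'_j$ moves by at most one at each step and never vanishes, so it has a constant
sign, say positive.
Let $i_t$ and $i'_t$ be the positions of the $t$-th survivors from the right.
The first pattern has fewer survivors in every suffix, so $i_t<i'_t$ for all $t\le r$.
The equations $u_{i_t}=u_{i'_t}$ then determine $r$ distinct symbols from symbols to their right.
They hold for a fraction $q^{-r}\le2^{-19R/20}$ of all words.
There are at most $e^{2Rh(1/20)}\le e^{2R/5}$ pairs of patterns, so the fraction of ambiguous words is
at most $e^{-R/4}$.
Since $b\le h<1$ on these words,~\eqref{eq:bbar} follows.
\end{IEEEproof}

Let $\phi_R(x)$ be the value of $\phi$ at the last $\min\{R,|x|\}$ symbols of $x$, and set
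\[
g_R(x)=\sum_{i=1}^{|x|}\phi_R(x_1^i),\qquad J(x)=\sum_{i=R}^{|x|}b(x_{i-R+1}^i).
\]
By~\eqref{eq:chain} and Lemma~\ref{lem:local},
\begin{equation}
\label{eq:gR}
0\le g(x)-g_R(x)\le J(x).
\end{equation}

\section{A Markov Output Law and the Converse}
\label{sec:output}

This section expresses $g_R$ as the conditional mean of an additive function of the output, up to a
negligible error.
Exponentiating that function gives a Markov chain.
The mutual information of any input can then be read off from the divergence between its output and
this chain.

\subsection{Moving the weights to the output}
Let $\St$ be the set of strings of length at most $2R$, and let $\tr s\in\St$ consist of the last
$\min\{2R,|s|\}$ symbols of $s$.
Let $\ell(s,s')$ be the length of the longest common suffix of $s$ and $s'$, and put $\theta=1-1/R$.
For $f:\St\to\mathbb C$, define
\[
[f]=\max_{s\ne s'}\frac{|f(s)-f(s')|}{\theta^{\ell(s,s')}},\qquad \|f\|=\max_s|f(s)|+[f].
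\]
Any two values of $f$ differ by at most $[f]$, and $\|f_1f_2\|\le\|f_1\|\|f_2\|$.
Appending a symbol $a$ to two states either makes them equal or lengthens their common suffix, so
\begin{equation}
\label{eq:contract}
[f(\tr{\cdot\,a})]\le\theta[f].
\end{equation}

\begin{lemma}[Output weights]
\label{lem:weights}
There are real functions $\psi_a$ on $\St$, $a\in\A$, with $|\psi_a|\le3h$ and $[\psi_a]\le20h$, such
that $\Psi(y)=\sum_{j=1}^{|y|}\psi_{y_j}(\tr{y_1^{j-1}})$ satisfies
\begin{equation}
\label{eq:Psi}
\bigl|\E[\Psi(Y)\mid X^N=x]-g_R(x)\bigr|\le Ne^{-R}\qquad\text{for all }N\text{ and }x\in\A^N.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For real $t$ and $f:\A^*\to\mathbb R$, let $(\Del_tf)(s)$ be the weighted sum of $f$ over the results
of all deletion patterns on $s$, where a deleted position has weight $t$ and a kept position has
weight $1-t$.
We have $\Del_t\Del_{t'}=\Del_{1-(1-t)(1-t')}$.
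For $t,t'\in[0,1]$ this describes two deletion channels in series, and it extends to all real values
because both sides are polynomials at each $s$.
As $(1-d)(1+\kappa)=1$, the operator $\Del_d\Del_{-\kappa}$ is the identity.
Define, on all of $\A^*$,
\begin{equation}
\label{eq:psi}
\psi_a=(1+\kappa)\,\Del_{-\kappa}\bigl(\phi_R(\cdot\,a)\bigr).
\end{equation}
Position $i$ of $x$ survives with probability $1-d$, and it is then preceded by the output of
$x_1^{i-1}$.
Hence
\begin{equation}
\label{eq:exact}
\E\Bigl[\sum_j\psi_{Y_j}(Y_1^{j-1})\Bigm|X^N=x\Bigr]
=\sum_{i=1}^N(1-d)(\Del_d\psi_{x_i})(x_1^{i-1})=g_R(x).
\end{equation}

To estimate $\psi_a(s)$, scan a deletion pattern from the right, and stop when $R$ symbols have been
kept or $s$ is exhausted.
The scan determines the value of $\phi_R(\cdot\,a)$, and the weights of the unscanned positions sum to
one.
Thus~\eqref{eq:psi} is a sum over scans.
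No scan is a prefix of another, so padding each scan with kept positions until it has $R$ of them is
injective.
There are consequently at most $\binom{R+j-1}{j}\le R^j$ scans with $j$ deletions.
The scans with at least $j$ deletions have total absolute weight at most
\[
(1+\kappa)^R\sum_{i\ge j}(R\kappa)^i\le2(R\kappa)^j.
\]
The case $j=0$ gives $|\psi_a|\le\frac52h$.
If $\ell=\ell(s,s')\ge R$, then scans with at most $\ell-R$ deletions stop within the common suffix
and contribute equally to $\psi_a(s)$ and $\psi_a(s')$.
Therefore, for all $s,s'$,
\begin{equation}
\label{eq:psivar}
|\psi_a(s)-\psi_a(s')|\le5h\,(R\kappa)^{\max\{\ell-R+1,\,0\}}.
\end{equation}
Since $R\kappa\le\frac12\le\theta$ and $\theta^{-R}\le4$, the right-hand side is at most
$20h\theta^\ell$.
Finally,~\eqref{eq:psivar} gives $|\psi_a(s)-\psi_a(\tr s)|\le e^{-R}$, which together
with~\eqref{eq:exact} proves~\eqref{eq:Psi}.
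\end{IEEEproof}

\subsection{The Markov chain}
On functions on $\St$, define
\[
(L_af)(s)=q^{-1}e^{\psi_a(s)}f(\tr{sa}),\qquad L=\sum_{a\in\A}L_a.
\]

\begin{lemma}[Positive eigenvector]
\label{lem:perron}
There are $\lambda>0$ and a positive function $v$ such that $Lv=\lambda v$, $v(\varnothing)=1$,
$[\log v]\le20\eps$, and $|\log\lambda|\le3h$.
\end{lemma}

\begin{IEEEproof}
For positive $f$, the condition $[\log f]\le20\eps$ is the family of linear inequalities
$f(s)\le\exp(20\eps\theta^{\ell(s,s')})f(s')$, so it is preserved by sums.
It is also preserved by each $L_a$, because $20h+20\eps\theta=20\eps$.
Thus $f\mapsto Lf/(Lf)(\varnothing)$ maps the compact convex set of such functions with
$f(\varnothing)=1$ continuously into itself.
Brouwer's theorem gives $v$ and $\lambda$.
Evaluating $Lv=\lambda v$ at a maximum and at a minimum of $v$ bounds $\lambda$.
\end{IEEEproof}

Put $A_a=L_a/\lambda$ and $A=\sum_aA_a$, so that $Av=v$.
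For $y\in\A^m$, let
\begin{equation}
\label{eq:G}
G(y)=(A_{y_1}\cdots A_{y_m}v)(\varnothing)=(q\lambda)^{-m}e^{\Psi(y)}v(\tr y).
\end{equation}
Then $G(\varnothing)=1$, $\sum_aG(ya)=G(y)$, and $G(ya)/G(y)$ depends only on $\tr y$ and $a$.
Hence $G$ gives the prefix probabilities of a Markov chain of order $2R$.
By Lemmas~\ref{lem:weights} and~\ref{lem:perron},
\begin{equation}
\label{eq:Gflat}
\Bigl|\log\Bigl(q^{|u|}\frac{G(yu)}{G(y)}\Bigr)\Bigr|\le6h|u|+20\eps\qquad(y,u\in\A^*).
\end{equation}
With $\nu_k=\binom Nkd^k(1-d)^{N-k}$, define
\begin{equation}
\label{eq:Gamma}
G_N(y)=\nu_{N-|y|}\,G(y)\quad(|y|\le N),\qquad \Gamma=(1-d)\log(q\lambda)-h.
\end{equation}
Thus $G_N$ is the law of the chain stopped at an independent $\Bin(N,1-d)$ time.

\begin{proposition}[Information and output divergence]
\label{prop:conv}
Let $p$ be any input law on $\A^N$, and let $Q$ be its output law.
Then
\begin{align}
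\I(p)&\ge N\Gamma+\Lambda_N-D(Q\Vert G_N)-20\eps-Ne^{-R},\label{eq:lower}\\
\I(p)&\le N\Gamma+\Lambda_N-\tfrac12D(Q\Vert G_N)+20\eps+33Ne^{-R/4}.\label{eq:upper}
\end{align}
\end{proposition}

\begin{IEEEproof}
Write $\HH(Y)=-D(Q\Vert G_N)-\E\log G_N(Y)$.
The number $N-|Y|$ has law $\nu$ for every input, so~\eqref{eq:I} and~\eqref{eq:G} give
\begin{equation}
\label{eq:identity}
\I(p)=N\Gamma+\Lambda_N-D(Q\Vert G_N)+\E\bigl[g(X^N)-\Psi(Y)\bigr]-\E\log v(\tr Y).
\end{equation}
The last term is at most $20\eps$ in absolute value.
By~\eqref{eq:gR} and~\eqref{eq:Psi}, the term before it lies between $-Ne^{-R}$ and
$\E J(X^N)+Ne^{-R}$.
This proves~\eqref{eq:lower}.

For~\eqref{eq:upper}, we charge $\E J(X^N)$ to the divergence.
An input window of length $R$ survives intact with probability $(1-d)^R\ge\frac12$, and different
intact windows occupy different output windows.
Hence $\E J(X^N)\le2\E J(Y)$.
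The variational inequality for relative entropy gives
\begin{equation}
\label{eq:DV}
4\,\E J(Y)\le D(Q\Vert G_N)+\log\E_{G_N}e^{4J}.
\end{equation}
Split $J=J_1+\dots+J_R$ according to the endpoint of the window modulo $R$.
By convexity, $e^{4J}\le R^{-1}\sum_re^{4RJ_r}$.
For a fixed output length, each $J_r$ is a sum over at most $N/R$ disjoint windows.
By~\eqref{eq:Gflat}, the law of a window under $G$, given all earlier symbols, is at most twice the
uniform law.
Also, $4Rb\le4\eps\le1$, so $e^{4Rb}\le1+8Rb$.
Conditioning on the windows one after another yields
\[
\E_{G_N}e^{4RJ_r}\le(1+16R\bar b)^{N/R}\le e^{16N\bar b}.
\]
With~\eqref{eq:bbar} and~\eqref{eq:DV}, this gives
$\E J(X^N)\le\frac12D(Q\Vert G_N)+32Ne^{-R/4}$.
Substitution into~\eqref{eq:identity} proves~\eqref{eq:upper}.
\end{IEEEproof}

\section{Inverting the Channel}
\label{sec:input}

In view of~\eqref{eq:lower}, we need an input of length exactly $N$ whose output is close to $G_N$.
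The divergence must be small for the whole strand, however large $N$ is.

\subsection{Deletion with a complex probability}
By~\eqref{eq:contract} and Lemmas~\ref{lem:weights} and~\ref{lem:perron}, the operator norm induced by
$\|\cdot\|$ satisfies $\|A_a\|\le e^{26h}/q$.
Hence $\|A\|\le2$.
For complex $w$ with $|w|\le w_0:=1/(50R)$, define
\begin{equation}
\label{eq:F}
T_w=(1-w)(I-wA)^{-1},\qquad
F_y(w)=(T_wA_{y_1}T_wA_{y_2}\cdots T_wA_{y_m}v)(\varnothing)\quad(y\in\A^m).
\end{equation}
Note that $T_wv=v$.
For $w\ge0$, the operator $T_w=(1-w)\sum_nw^nA^n$ skips a geometric number of symbols.
In that case $F_y(w)$ is the probability that the chain $G$, after deletion with probability $w$,
begins with $y$.

\begin{lemma}[A zero-free disk]
\label{lem:zero}
For every $y\in\A^m$ and $|w|\le w_0$,
\[
F_y(w)=G(y)\,e^{\Delta_y(w)},\qquad|\Delta_y(w)|\le1000\,\eps m|w|\le20hm,
\]
where $\Delta_y$ is analytic in the disk and real for real $w$.
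\end{lemma}

\begin{IEEEproof}
We first show that if $\zeta:\St\to\mathbb C$ has $[\zeta]\le40\eps$, then
\begin{equation}
\label{eq:step}
T_we^{\zeta}=e^{\zeta+\zeta^*}\qquad\text{with}\qquad\|\zeta^*\|\le1000\,\eps|w|\le20h.
\end{equation}
By linearity we may assume $\zeta(\varnothing)=0$.
Then $\|\zeta\|\le80\eps$ and $\|\log v\|\le40\eps$.
The norm is submultiplicative, so $\|e^\zeta-v\|\le(e^{80\eps}-1)+(e^{40\eps}-1)\le122\eps$.
Since $Av=v$,
\[
T_we^\zeta-e^\zeta=w(I-wA)^{-1}(A-I)(e^\zeta-v),
\]
and the norm of this function is at most $|w|\cdot2\cdot3\cdot122\eps$.
Therefore $f=e^{-\zeta}(T_we^\zeta-e^\zeta)$ has $\|f\|\le800\eps|w|$.
The power series $\zeta^*=\log(1+f)$ gives~\eqref{eq:step}.

Now evaluate~\eqref{eq:F} from the right.
Start with $\zeta_{m+1}=\log v$.
Given $\zeta_{j+1}$ with $[\zeta_{j+1}]\le40\eps$, we have $A_{y_j}e^{\zeta_{j+1}}=e^{\zeta'_j}$, where
\[
\zeta'_j(s)=\zeta_{j+1}(\tr{sy_j})+\psi_{y_j}(s)-\log(q\lambda),\qquad
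[\zeta'_j]\le40\eps\theta+20h=40\eps-20h.
\]
By~\eqref{eq:step}, $T_we^{\zeta'_j}=e^{\zeta_j}$ with $\zeta_j=\zeta'_j+\zeta^*_j$, and again
$[\zeta_j]\le40\eps$.
Unwinding the recursion and comparing with~\eqref{eq:G} gives
\[
F_y(w)=e^{\zeta_1(\varnothing)}=G(y)\exp\Bigl(\sum_{j=1}^m\zeta^*_j(\tr{y_1^{j-1}})\Bigr).
\]
Let $\Delta_y(w)$ be the sum in the exponent.
Its bound follows from~\eqref{eq:step}.
Every step of the recursion is analytic in $w$ and is real for real $w$.
\end{IEEEproof}

\begin{definition}[Inverse input]
\label{def:input}
Let $B_a=T_{-\kappa}A_a=(1+\kappa)(I+\kappa A)^{-1}A_a$.
The \emph{inverse input} on $\A^N$ is
\begin{equation}
\label{eq:P}
P_N(x)=(B_{x_1}\cdots B_{x_N}v)(\varnothing)=F_x(-\kappa).
\end{equation}
Its output law is denoted by $Q_N$.
\end{definition}

The matrices $B_a$ need not be nonnegative.
Nevertheless, $P_N(x)>0$ by Lemma~\ref{lem:zero}, since $\kappa\le w_0$.
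The matrix $B=\sum_aB_a$ satisfies $Bv=v$, so the masses sum to $v(\varnothing)=1$.

\subsection{The output of the inverse input}

\begin{proposition}[Exact output law]
\label{prop:gf}
For $y\in\A^m$ and $|z|\le2$,
\begin{equation}
\label{eq:gf}
\sum_{k\ge0}Q_{m+k}(y)z^k=\gamma_m(z)\,G(y)\,e^{\Delta_y(\kappa(z-1))},\qquad
\gamma_m(z):=\frac{(1-d)^m}{(1-dz)^{m+1}}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:norm}
\sum_{y\in\A^m}G(y)\,e^{\Delta_y(\kappa(z-1))}=1.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Sum over the number of deleted symbols in each of the $m+1$ gaps of $y$, and over their values.
Each deleted symbol contributes the factor $dzB$, whose norm is less than one.
The left-hand side of~\eqref{eq:gf} is therefore
\[
\Bigl(\prod_{j=1}^m\bigl[(I-dzB)^{-1}(1-d)B_{y_j}\bigr]\,(I-dzB)^{-1}v\Bigr)(\varnothing),
\]
with the factors in increasing order of $j$.
Put $w=\kappa(z-1)$.
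From $dB=\kappa A(I+\kappa A)^{-1}$ we obtain $I-dzB=(I-wA)(I+\kappa A)^{-1}$.
Hence
\[
(I-dzB)^{-1}(1-d)B_a=(I-wA)^{-1}A_a=\frac{T_wA_a}{1-w},\qquad(I-dzB)^{-1}v=\frac{v}{1-dz}.
\]
Since $1-w=(1-dz)/(1-d)$ and $|w|\le3\kappa\le w_0/2$, Lemma~\ref{lem:zero} gives~\eqref{eq:gf}.
The sum of $Q_{m+k}(y)$ over $y\in\A^m$ is $\binom{m+k}kd^k(1-d)^m$, which is the coefficient of $z^k$
in $\gamma_m$.
Summing~\eqref{eq:gf} over $y$ thus gives~\eqref{eq:norm}.
\end{IEEEproof}

If $\Delta_y$ vanished, then~\eqref{eq:gf} would say that $Q_N=G_N$.
It can be large for some outputs, but~\eqref{eq:norm} forces it to be small for most of them near
$z=1$.

\begin{proposition}[Divergence bound at every length]
\label{prop:div}
For every $N\ge1$, $D(Q_N\Vert G_N)\le K\eps$.
\end{proposition}

\begin{IEEEproof}
Write $D(Q_N\Vert G_N)=\sum_k\nu_kD_k$, where $D_k$ is the divergence from $Q_N(\cdot)/\nu_k$ to $G$
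on $\A^m$ and $m=N-k$.

\emph{Step 1: the terms with $k>N/2$.}
By~\eqref{eq:Gflat} and Lemma~\ref{lem:zero}, $P_N$ is at most $e^{26hN+20\eps}$ times the uniform
law.
A uniform input has a uniform output given its length.
Another use of~\eqref{eq:Gflat} gives $D_k\le32hN+40\eps\le K\eps N$.
Since $\sum_{k>N/2}\nu_k\le2^Nd^{N/2}\le2^{-N}$, these terms contribute at most $K\eps$.
From now on, fix $k\le N/2$.

\emph{Step 2: the linear part of the exponent.}
Write
\[
E_y(z):=\Delta_y(\kappa(z-1))=\mu_y(z-1)+\rho_y(z),\qquad\mu_y=\kappa\Delta_y'(0)\in\mathbb R.
\]
By Lemma~\ref{lem:zero} and Cauchy's estimates,
$|\Delta_y(w)-\Delta'_y(0)w|\le40hm(|w|/w_0)^2$ for $|w|\le w_0/2$.
Because $hR^2\kappa^2\le4\eps^2d$, we obtain
\begin{equation}
\label{eq:murho}
|\mu_y|\le K\eps Nd,\qquad|\rho_y(z)|\le K\eps^2Nd\,|z-1|^2\quad(|z|\le2).
\end{equation}
Let $\sigma=\sqrt{9+Nd}$ and $\xi_y=\mu_y/\sigma$, and let $\E_G$ denote the average over
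$y\in\A^m$ with weights $G(y)$.
Applying~\eqref{eq:norm} and~\eqref{eq:murho} at the real points $z=1\pm3/\sigma$ gives
$\E_G\cosh(3\xi_y)\le e^{K\eps^2}$.
For real $\xi$ we have $\xi^2e^{2|\xi|}\le K(\cosh3\xi-1)$ and $e^{2|\xi|}\le2\cosh3\xi$.
Therefore
\begin{equation}
\label{eq:moment}
\E_G\bigl[(|\xi_y|+\eps^2)^2e^{2|\xi_y|}\bigr]\le K\eps^2.
\end{equation}

\emph{Step 3: extracting the coefficient.}
Let $r=1+1/\sigma$ if $k\ge Nd$, and $r=1-1/\sigma$ otherwise.
By~\eqref{eq:gf} and Cauchy's formula on the circle $z=re^{\mathrm i\omega}$,
\begin{equation}
\label{eq:cauchy}
\Bigl|\frac{Q_N(y)}{G(y)}-\nu_k\Bigr|
\le\frac1{2\pi}\int_{-\pi}^{\pi}r^{-k}|\gamma_m(z)|\,\bigl|e^{E_y(z)}-1\bigr|\,\mathrm d\omega.
\end{equation}
We bound the two factors in terms of $t=\sigma|\omega|$.

First, $|1-dz|^2=(1-dr)^2+2dr(1-\cos\omega)$.
With $r\ge2/3$ and $m\ge N/2$, this gives
\[
|\gamma_m(z)|\le\gamma_m(r)e^{-Nd\omega^2/30}\le K\gamma_m(r)e^{-t^2/30}.
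\]
Next, $\gamma_m(r)=(1-d)^{-1}(1-\kappa(r-1))^{-(m+1)}$ and $m\kappa\le2\sigma^2$.
Expanding the logarithms to first order shows that $|\log\gamma_m(r)-m\kappa\log r|\le K$.
We also have $m\kappa-k=(Nd-k)/(1-d)$ and $|\log r|\ge1/(2\sigma)$.
By the choice of $r$,
\begin{equation}
\label{eq:weight}
r^{-k}|\gamma_m(z)|\le Ke^{-|k-Nd|/(2\sigma)}\,e^{-t^2/30}.
\end{equation}

For the second factor, $|z-1|\le(1+t)/\sigma$, and by~\eqref{eq:murho},
\[
\operatorname{Re}\bigl(\mu_y(z-1)\bigr)=\mu_y(r-1)-\mu_yr(1-\cos\omega)\le|\xi_y|+K\eps t^2,\qquad
|\rho_y(z)|\le K\eps^2(1+t)^2.
\]
The inequality $|e^E-1|\le|E|e^{\max\{\operatorname{Re}E,0\}}$ now gives
\begin{equation}
\label{eq:pert}
\bigl|e^{E_y(z)}-1\bigr|\le K(|\xi_y|+\eps^2)e^{|\xi_y|}\,(1+t)^2e^{K\eps t^2}.
\end{equation}
Choose $\eps_0$ so small that $K\eps\le1/60$ in the last exponent.
Substituting~\eqref{eq:weight} and~\eqref{eq:pert} into~\eqref{eq:cauchy} and integrating yields
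\begin{equation}
\label{eq:local}
\Bigl|\frac{Q_N(y)}{G(y)}-\nu_k\Bigr|
\le\frac K\sigma\,e^{-|k-Nd|/(2\sigma)}\,(|\xi_y|+\eps^2)e^{|\xi_y|}.
\end{equation}

\emph{Step 4: summing over $k$.}
Let $\chi_k\ge0$ be defined by $\chi_k^2=\E_G\bigl(Q_N(y)/(\nu_kG(y))-1\bigr)^2$.
Jensen's inequality gives $D_k\le\log(1+\chi_k^2)\le\chi_k$.
By~\eqref{eq:moment} and~\eqref{eq:local},
\[
\sum_{k\le N/2}\nu_kD_k\le\frac{K\eps}{\sigma}\sum_ke^{-|k-Nd|/(2\sigma)}\le K\eps.
\]
Together with Step~1, this proves the proposition.
\end{IEEEproof}

\section{Block Capacity and the Value of Known Boundaries}
\label{sec:main}

\subsection{Main results}
We first combine the two sides for an arbitrary strand length, and then choose the window.

\begin{theorem}[Bounds at every length]
\label{thm:allN}
Under~\eqref{eq:standing}, $|C(d)-\Gamma|\le33e^{-R/4}$, and for every $N\ge1$,
\begin{equation}
\label{eq:allN}
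NC(d)+\Lambda_N-K\eps-34Ne^{-R/4}\ \le\ \I(P_N)\ \le\ C_N(d)\ \le\ NC(d)+\Lambda_N.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Propositions~\ref{prop:conv} and~\ref{prop:div} give
\begin{equation}
\label{eq:both}
N\Gamma+\Lambda_N-K\eps-Ne^{-R}\le\I(P_N)\le C_N(d)\le N\Gamma+\Lambda_N+20\eps+33Ne^{-R/4}.
\end{equation}
Divide by $N$ and let $N\to\infty$ with $d$ and $R$ fixed.
Since $\Lambda_N\le\log(N+1)$, this proves the first claim.
Inserting $\Gamma\ge C(d)-33e^{-R/4}$ into~\eqref{eq:both} gives the first inequality
of~\eqref{eq:allN}.
The last inequality is~\eqref{eq:sandwich}.
\end{IEEEproof}

\begin{theorem}[Block capacity for rare deletions]
\label{thm:main}
There are absolute constants $c,K>0$ with the following property.
Let $q\ge2$, $N\ge1$, and $0<d\le1/2$ satisfy $\eta=h(d)\log(N/d)\le c$, and let
$R=\lceil8\log(N/d)\rceil$.
Then:

(a)~$0\le NC(d)+\HH(\Bin(N,d))-C_N(d)\le K\eta$.

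(b)~The inverse input~\eqref{eq:P} satisfies $\I(P_N)\ge C_N(d)-K\eta$.

(c)~The output law $Q^\star$ of an optimal input satisfies $D(Q^\star\Vert G_N)\le K\eta$.

(d)~For fixed $q$, the matrices in~\eqref{eq:P} have dimension $(N/d)^{O(1)}$, and $C_N(d)$ can be
computed to within $K\eta$ with $(N/d)^{O(1)}$ arithmetic operations and evaluations of $\exp$ and
$\log$.
\end{theorem}

\begin{IEEEproof}
Since $\log(N/d)\ge\log2$, we have $2\le R\le10\log(N/d)$.
Thus $\eps\le10\eta$, and~\eqref{eq:standing} holds for $c=\eps_0/10$.
Also, $Ne^{-R/4}\le d\le2\eta$.
Parts~(a) and~(b) now follow from~\eqref{eq:allN}.
For~(c), apply~\eqref{eq:upper} to an optimal input and compare with the lower bound
in~\eqref{eq:both}.

For~(d), the dimension is $|\St|\le q^{2R+1}$.
Let $\Xi_N=\sum_{y\in\A^N}e^{\Psi(y)}=q^N(L^N1)(\varnothing)$.
Summing~\eqref{eq:G} over $\A^N$ gives $|\log\Xi_N-N\log(q\lambda)|\le20\eps$.
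By~\eqref{eq:both},
\begin{equation}
\label{eq:formula}
\bigl|C_N(d)-\bigl((1-d)\log\Xi_N-Nh+\Lambda_N\bigr)\bigr|\le K\eta.
\end{equation}
Enumerating strings and deletion patterns gives $\phi$ on strings of length at most $R$, and then
$\psi_a$ on $\St$ from~\eqref{eq:psi}, in $(2q)^{O(R)}$ operations.
The number $\Xi_N$ takes $N$ matrix--vector products, and $\Lambda_N$ is a sum of $N+1$ terms.
\end{IEEEproof}

\begin{corollary}[Value of the boundaries]
\label{cor:asym}
Let $N\to\infty$ and $0<d=o(1/(\log N\log\log N))$.
Then $C_N(d)=NC(d)+\Lambda_N-o(1)$.
If also $Nd\to\infty$, then
\[
C_N(d)=NC(d)+\tfrac12\log(2\pi eNd)+o(1).
\]
\end{corollary}

\begin{IEEEproof}
The bound $h(d)\le d\log(e/d)$ shows that $\eta\to0$.
The second claim uses the standard estimate $\Lambda_N=\frac12\log(2\pi eNd(1-d))+o(1)$, valid when
$Nd(1-d)\to\infty$.
\end{IEEEproof}

\begin{remark}
It is observed in~\cite{KF} that a smaller length penalty would improve the lower bounds on $C(d)$
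obtained from block rates.
Suppose that a penalty $\Lambda'$ satisfies $NC(d)\ge\I(p)-\Lambda'$ for all inputs $p$ of length $N$.
Under~\eqref{eq:regime}, Theorem~\ref{thm:main}(a) forces $\Lambda'\ge\Lambda_N-K\eta$.
A larger saving in this range must therefore use properties of the particular input.
\end{remark}

\begin{remark}
The error in~\eqref{eq:main} cannot be replaced by $o(d)$ uniformly.
For $q=2$ and $N=1$, we have $C_1(d)=1-d$ bits, and the expansion of~\cite{KM} gives
$C(d)+\Lambda_1-C_1(d)=(1.288\ldots+o(1))\,d$ bits.
\end{remark}

\subsection{Comparison with run-count inputs}
Let $q=2$.
Following~\cite{KF}, let $\CORD$ be the largest mutual information among inputs whose masses depend
only on the number of runs.
Let $C_{\rm M}(d)$ be the supremum of the information rates of symmetric first-order Markov sources on
the unsegmented channel.
In the experiments of~\cite{KF} on long strands, no run-count input was measurably better than a
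Markov input.
Lemma~\ref{lem:local} accounts for this when deletions are rare.

\begin{proposition}[Loss of run-count inputs]
\label{prop:ord}
Let $q=2$ and $N\ge2$.
Under the hypotheses of Theorem~\ref{thm:main},
\[
\CORD\le NC_{\rm M}(d)+\Lambda_N+\log N+K,
\]
and hence $C_N(d)-\CORD\ge N\bigl(C(d)-C_{\rm M}(d)\bigr)-\log N-K$.
\end{proposition}

\begin{IEEEproof}
Revealing the number of runs shows that $\CORD\le\log N+\max_j\I(U_j)$, where $U_j$ is uniform on the
strings with $j$ flips, $0\le j\le N-1$.
Put $\alpha=j/(N-1)$.
By~\eqref{eq:I} for the uniform source, $C_{\rm M}(d)\ge(1-d)\log2-h\ge h(9/20)$.
If $|\alpha-\frac12|>\frac1{20}$, then $\I(U_j)\le\HH(X^N)\le\log2+NC_{\rm M}(d)$.

Suppose that $|\alpha-\frac12|\le\frac1{20}$, and let $\E_\alpha$ refer to the Markov source with flip
probability $\alpha$.
Under $U_j$, the flips are sampled without replacement.
The laws of any $r$ consecutive bits under $U_j$ and under the Markov source therefore differ by at
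most $Kr/N$ in total variation~\cite{DF}.
On $R$ bits, the Markov law is at most $1.1^R$ times the uniform law, so~\eqref{eq:bbar} gives
$\E_\alpha b(X_1^R)\le4e^{-R/8}\le4/N$.
By~\eqref{eq:gR}, under $U_j$,
\begin{equation}
\label{eq:ordg}
\E\,g(X^N)\le N\,\E_\alpha\phi(X_1^R)+K.
\end{equation}

The survivors of the Markov source form a symmetric Markov chain~\cite{DG}, with flip probability
\[
\alpha'=\sum_{r\ge1}(1-d)d^{r-1}\,\frac{1-(1-2\alpha)^r}2\in\bigl[\tfrac9{20},\tfrac{11}{20}\bigr].
\]
By~\eqref{eq:I} and~\eqref{eq:gR}, its information rate is at least
$(1-d)h(\alpha')-h+\E_\alpha\phi(X_1^R)$.
Under $U_j$, the expected number of flips in the output is
$\sum_{i<i'}(1-d)^2d^{\,i'-i-1}\Pr\{X_i\ne X_{i'}\}$.
The total variation bound shows that this is within $K$ of $N(1-d)\alpha'$.
Bound $\HH(Y)$ by its cross entropy with the chain of flip probability $\alpha'$ stopped at a
$\Bin(N,1-d)$ time.
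This gives $\HH(Y)\le\Lambda_N+N(1-d)h(\alpha')+K$.
With~\eqref{eq:I} and~\eqref{eq:ordg}, we obtain $\I(U_j)\le NC_{\rm M}(d)+\Lambda_N+K$.
The second claim follows from Theorem~\ref{thm:main}(a).
\end{IEEEproof}

Kanoria and Montanari~\cite{KM} proved that $C(d)-C_{\rm M}(d)=\Omega(d^2)$ as $d\to0$.
For small $d$ in the range~\eqref{eq:regime}, run-count inputs thus lose $\Omega(Nd^2)-O(\log N)$ per
strand.
For example, at $d=N^{-1/10}$ they lose $\Omega(N^{4/5})$, whereas the inverse input loses
$O(N^{-1/10}\log^2N)$.

\section{Discussion}
\label{sec:disc}

The main restriction is~\eqref{eq:regime}.
For fixed $d$, the window in Theorem~\ref{thm:allN} cannot exceed $\eps_0/h(d)$, and the term
$Ne^{-R/4}$ eventually exceeds $\Lambda_N$.
This term includes the effect of nearly periodic stretches, inside which the alignment of input and
output remains uncertain over long distances.
The inverse input ignores these long-range effects, while an optimal input may exploit them.
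Whether $C_N(d)-NC(d)=\frac12\log N+O(1)$ holds for fixed $d\in(0,1)$ is not settled here.

The constants have not been optimized, and the proof gives no numerical guarantee at practical values
such as $d=0.01$.
As an illustration only, Table~\ref{tab:num} evaluates $C(d)+\Lambda_N/N$ with $C(d)$ replaced by the
certified lower bound $L_{\rm P}$ of~\cite{Papa}.
Each value lies in the confidence interval reported in~\cite{KF} for the best tested Markov input.

\begin{table}[t]
\caption{The formula of Theorem~\ref{thm:main}(a) without its error term, and simulated Markov rates
(bits/use).}
\label{tab:num}
\centering
\begin{tabular}{@{}cccc@{}}
\toprule
$d$ & $N$ & $L_{\rm P}+\Lambda_N/N$ & Interval of~\cite{KF}\\
\midrule
0.01 & 100 & 0.941 & [0.938, 0.943]\\
0.01 & 200 & 0.934 & [0.933, 0.936]\\
0.05 & 100 & 0.761 & [0.758, 0.764]\\
0.05 & 200 & 0.748 & [0.746, 0.749]\\
\bottomrule
\end{tabular}
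\end{table}

Theorem~\ref{thm:main}(c) concerns output laws, and it does not assert that $P_N$ is close to the
exact maximizer as a law on inputs.
The quaternary alphabet of DNA storage is included, but substitutions and insertions are not.

\section{Conclusion}
\label{sec:concl}

When $\eta=h(d)\log(N/d)$ is small, the block capacity of the deletion channel equals $NC(d)$ plus the
entropy of the number of deletions, up to $O(\eta)$ per strand.
In this range the length penalty of Fertonani and Duman is therefore the true value of the strand
boundaries.
To the same accuracy, and for a fixed alphabet, the optimization over $q^N$ probabilities can be
replaced by products of matrices whose size is polynomial in $N/d$.
Those matrices also give a near-optimal input, which is a Markov chain with the deletions undone.

\end{document}
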